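# The cost of latent volatility: optimal investment and consumption in a discretely observed market with Lévy-driven coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study investment and consumption in a Black–Scholes market whose drift and volatility are driven by a non-Gaussian Ornstein–Uhlenbeck process. The agent does not see this process, and observes and trades the stock only at multiples of a time step $h$. Utility is a power with exponent in $(0,1)$, borrowing and short-selling are excluded, and the interest rate is constant. The driving subordinator is independent of the price noise, has a sufficiently high exponential moment, and has a Lévy density that is either at most $C/z$ or of stable type near zero. We find the exact first-order asymptotics, as $h\to0$, of the utility lost relative to full information. The scale is $h\log(1/h)$ for compound Poisson drivers, $h\log^2(1/h)$ for gamma drivers and $h^{2/(2+\alpha)}$ for drivers of $\alpha$-stable type. The constants are explicit in terms of the full-information solution, apart from one number depending only on $\alpha$ in the last case. Inserting a suitable filter into the full-information strategy is optimal to first order.

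## 1. Introduction

Merton's problem [15] of dividing wealth between a bank account, a stock and consumption has been solved in many markets with stochastic volatility. In the model of Barndorff-Nielsen and Shephard [2], the variance is an Ornstein–Uhlenbeck process driven by a subordinator. The pure investment problem for this model was solved in [3], and Delong and Klüppelberg [7] added consumption and general coefficients. Their optimal strategy is a function of the current volatility factor, as in recent work on other factor models [10].

Volatility, however, has to be inferred from finitely many returns. The partially observed problem, which [7] mentions and leaves aside, has the conditional law of the factor as a state variable. In this paper, we solve it to first order at high frequency. Let $V$ be the optimal expected utility in [7], and let $V_h$ be the optimal expected utility of an agent who sees and trades the stock only at multiples of $h$. We take the utility $x^\gamma$ with $0<\gamma<1$ and the constraints of [7], together with a constant interest rate, smooth Lipschitz coefficients, a variance that increases with the factor, and an exponential moment condition.

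Our first goal is to compute $V-V_h$. Suppose that the factor $Y$ equals $y$ while the agent acts as if it were $a$. She then loses utility at some rate, and each return supplies a certain Kullback–Leibler information against her belief. The ratio $\Psi(t,y,a)$ of these quantities is a price of information. For a compound Poisson driver with Lévy density at most $C/z$, we prove that

$$
\lim_{h\to0}\frac{V-V_h}{h\log(1/h)}=\mathbb E\sum_{t\le T:\ \Delta Y(t)>0}\hat X(t)^\gamma\Big[\Psi\big(t,Y(t),Y(t-)\big)+\tfrac12\Psi\big(t,Y(t),Y(t)\big)\Big],\tag{1.1}
$$

where $\hat X$ is the optimal wealth under full information. The first term is the cost of detecting a volatility jump, and the second is the cost of learning its size. Theorem 6.1 also gives the exact limit for infinite Lévy measures with density at most $C/z$, and for those of stable type. It thus covers the models with gamma and with inverse Gaussian marginal laws.

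Our second goal is a strategy that attains these limits. We show that it suffices to insert a point estimate of the factor into the formulas of [7]. When the Lévy density is at most $C/z$, this estimate depends neither on the Lévy measure nor on the preferences.

Portfolio choice with continuously observed prices and hidden drift is treated in [17]; there the volatility can be read from the quadratic variation. Filtering equations for volatility under discrete observation appear in [6, 9], and high-frequency filtering of diffusive volatility is studied in [16]. The cost of discrete rebalancing with constant coefficients is analyzed in [19], and the value of high-frequency data to an investor is measured empirically in [8]. We know of no earlier determination of even the order of $V-V_h$ in the present model.

The closest results concern estimation and coding. Khasminskii and Zeitouni [11] found a filtering error of order $\varepsilon\log(1/\varepsilon)$, with Kullback–Leibler numbers in the denominators, for slowly switching finite Markov chains. Merhav [14], building on Rissanen [18], showed that coding $n$ symbols from a piecewise stationary source costs $\log n$ per change point and $\frac12\log n$ per parameter. These are the origins of the two coefficients in (1.1). Our detection argument adapts the change of measure of Lai [12], and our way of rounding jumps follows Aurzada and Dereich [1]. We also use the chain rule for Bayes mixtures [5] and Beran's minimum Hellinger distance estimator [4].

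Total information does not determine the utility loss, because its price depends on the state and on the kind of error. We therefore prove a lower bound that locates the unavoidable errors, for a whole class of loss functions. We then construct a filter whose total information loss is minimal. Applying the lower bound to a large multiple of the information loss *minus* the utility loss gives the matching upper bound.

Section 2 describes the market, and Section 3 formulates the optimization problem. The lower bound is proved in Section 4, and the filter is constructed in Section 5. Section 6 contains the main theorem and examples.

## 2. The financial market

Let $W$ be a Brownian motion and $L$ an independent driftless subordinator with Lévy measure $\nu$. For $\lambda>0$ put $Z(t)=L(\lambda t)$, and let $(\mathcal F_t)_{t\le T}$ be the augmented filtration of $(W,Z)$. The bank pays a constant rate $r\ge0$. The factor and the stock satisfy

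$$
dY=-\lambda Y\,dt+dZ,\quad Y(0)=y_0>0,\qquad \frac{dS}{S}=\mu(Y)\,dt+\sigma(Y)\,dW.\tag{2.1}
$$

Put $y_*=y_0e^{-\lambda T}$ and $\Gamma=1+y_0+Z(T)$. Then

$$
y_*\le Y(t)\le\Gamma,\qquad \lambda\int_0^tY\,ds=y_0+Z(t)-Y(t),\tag{2.2}
$$

and the total variation of $Y$ is at most $2\Gamma$. The path of $Y$ has derivative $-\lambda Y\neq0$ almost everywhere, so it spends zero time in any countable set.

Fix $\gamma\in(0,1)$. The letter $C$ denotes constants that depend neither on $h$ nor on the strategy. We make two standing assumptions.

**(A1)** The functions $\mu\ge0$ and $\sigma^2$ are continuously differentiable on $(0,\infty)$ with bounded derivatives. Moreover, $\inf\sigma^2>0$ and $\inf(\sigma^2)'>0$.

**(A2)** For some $B>0$ with $\mu(y)\vee\sigma^2(y)\le C+By$, and with $B'=\gamma B/\lambda$, we have $\int_1^\infty e^{wz}\nu(dz)<\infty$ for some $w>(2+\gamma)B'$.

These imply conditions (A1)–(A3) and (B) of [7]. The choice $\sigma^2(y)=y$ is covered, since the coefficients may be altered below $y_*/2$. We fix $\theta\in(B',w/2)$ and put $M=e^{\theta Z(T)}$. The product of $M$ with any power of $\Gamma$ is square integrable.

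We also assume one of the following conditions.

**(G)** The measure $\nu$ is nonzero and has a density bounded by $C/z$.

**(S)** The measure $\nu$ has a density $k(z)z^{-1-\alpha}$, where $0<\alpha<1$ and $|k(z)-k_0|\le C\sqrt z$ on $(0,1]$ for some $k_0>0$.

The scale of the loss will be $hF$, where

$$
F=\int l(z)\,\nu(dz),\quad l(z)=\log(1+z^2/h),\quad\text{under (G)},\qquad F=h^{-\alpha/(2+\alpha)}\quad\text{under (S)}.\tag{2.3}
$$

Under (G), we have $C^{-1}\log(1/h)\le F\le C\log^2(1/h)$ and $F/\log(1/h)\to\nu(0,\infty)$. If $\nu$ is finite, the measure $F^{-1}l\,d\nu$ converges in total variation to $\nu_*=\nu/\nu(0,\infty)$. If $\nu$ is infinite, it converges weakly to the unit mass at zero, which we then call $\nu_*$. In both cases the integrals of $e^{\theta z}$ converge too.

Under (S), let $\zeta$ be the stable subordinator with Lévy density $\lambda k_0z^{-1-\alpha}$. For $I>0$, let $\mathcal I(m,I)$ be the mutual information between $\zeta$ and the observation

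$$
dO=\sqrt I\,\zeta\,dt+d\tilde W\quad\text{on }[0,m],
$$

where $\tilde W$ is an independent Brownian motion. By the chain rule and independence of increments, $\mathcal I$ is superadditive in $m$. Self-similarity then gives

$$
j(I):=\lim_{m\to\infty}\frac{\mathcal I(m,I)}m=\sup_m\frac{\mathcal I(m,I)}m=j_\alpha(\lambda k_0)^{2/(2+\alpha)}I^{\alpha/(2+\alpha)},\tag{2.4}
$$

where $j_\alpha>0$ depends only on $\alpha$. This number is finite. Indeed, $\mathcal I(m,I)$ is at most the entropy of any discrete approximation of $\zeta$ plus $I/2$ times its mean squared $L^2$ error. On $[0,1]$, entropy $m$ allows a root mean squared error $O(m^{-1/\alpha})$ ([1], Example 1.7). After rescaling to $[0,m]$, both terms are $O(m)$.

## 3. Formulation of the optimization problem

An agent who consumes at rate $c$ and holds the fraction $\pi$ of her wealth in the stock has wealth

$$
dX=X\big(r+\pi(\mu(Y)-r)\big)dt+X\pi\sigma(Y)\,dW-c\,dt,\qquad X(0)=x>0.
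$$

Her expected utility is $J(c,\pi)=\mathbb E\big[\int_0^Tc^\gamma dt+X(T)^\gamma\big]$. We write $\kappa=c/X$.

Let $h=T/n$ and $t_k=kh$. We call $(t_k,t_{k+1}]$ the $k$th *step* and $R_k=h^{-1/2}\log(S(t_{k+1})/S(t_k))$ its *return*. Throughout, $h$ is small.

**Definition 3.1.** The set $\mathcal A$ consists of the progressively measurable pairs $(c,\pi)$ with $c\ge0$, $\int_0^Tc\,dt<\infty$, $0\le\pi\le1$ and $X>0$. A *predictor* is a process which, on the $k$th step, is a Borel function of $t,R_0,\dots,R_{k-1}$. A strategy in $\mathcal A$ belongs to $\mathcal A_h$ if its consumption rate and its number of shares are predictors, and the number of shares is constant on each step. We put

$$
V=\sup_{\mathcal A}J,\qquad V_h=\sup_{\mathcal A_h}J.
$$

We first recall the full-information solution. Let

$$
q(p,y)=r+p(\mu(y)-r)-\tfrac12(1-\gamma)p^2\sigma^2(y),\qquad Q(y)=\max_{0\le p\le1}q(p,y).
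$$

The maximizer $\hat\pi(y)$ is the projection of $\pi^*(y)=(\mu(y)-r)/((1-\gamma)\sigma^2(y))$ onto $[0,1]$. Both $Q\geq0$ and $\hat\pi$ are Lipschitz. By Propositions 4.3 and 5.2 of [7], there is a continuous function $f$, with continuous derivative $f_y$ and with $1\le f\le Ce^{B'y}$, such that

$$
f(t,y)=\mathbb E_{t,y}\Big[e^{\gamma\int_t^TQ(Y)}+(1-\gamma)\int_t^Te^{\gamma\int_t^sQ(Y)}f(s,Y(s))^{-\gamma/(1-\gamma)}ds\Big].\tag{3.1}
$$

Put $\hat\kappa=f^{-1/(1-\gamma)}\le1$, and define the weights

$$
A^{c,\pi}(t)=x^\gamma e^{\gamma\int_0^t(q(\pi,Y)-\kappa)ds},\qquad A(t)=x^\gamma e^{\gamma\int_0^t(Q(Y)-\hat\kappa(s,Y))ds}.
$$

By (2.2),

$$
e^{\gamma\int_0^tQ(Y)}f(t,Y(t))\le Ce^{B'Z(T)}.\tag{3.2}
$$

Let $\mathcal H_t=\mathcal F_t\vee\sigma(Z)$. We use two changes of measure, both made conditionally on $Z$. The measure $\mathbb P^\pi$ has density $\mathcal E(\gamma\int\pi\sigma(Y)dW)_T$, and $\mathbb P^0$ removes the drift of $\log S$. Under both, $Z$ remains an $(\mathcal F_t)$-Lévy process with the same law.

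Write $\mathcal N_v$ for the centered normal density with variance $v$. Under $\mathbb P^0$ and given $Z$, the returns have density

$$
p_Y(R)=\prod_k\mathcal N_{v_k(Y)}(R_k),\qquad v_k(Y)=\frac1h\int_{t_k}^{t_{k+1}}\sigma^2(Y)\,dt.
$$

Under $\mathbb P^\pi$, the drift of $\log S$ is bounded by $C(1+Y)$. Hence, for the laws on an interval $[s,s+\tau]$ given $\mathcal H_s$,

$$
\mathrm{KL}(\mathbb P^\pi\,\|\,\mathbb P^0)\le C\Gamma\tau.\tag{3.3}
$$

Here KL is relative entropy. We also use the Hellinger distance $d_H(p,\bar p)=\|\sqrt p-\sqrt{\bar p}\|_2$, which satisfies $d_H^2\le\mathrm{KL}$.

The costs of a wrong portfolio and of a wrong consumption ratio are

$$
\Lambda_1(t,y,p)=\gamma f\,\big(Q(y)-q(p,y)\big),\qquad \Lambda_2(t,y,\kappa)=f\,\big(\gamma\kappa+(1-\gamma)\hat\kappa-\kappa^\gamma\hat\kappa^{1-\gamma}\big),
$$

with $f$ and $\hat\kappa$ evaluated at $(t,y)$. Concavity gives $\Lambda_1\ge\frac12\gamma(1-\gamma)f\sigma^2(p-\hat\pi)^2$. The ratio of $\Lambda_2/f$ to $(\sqrt\kappa-\sqrt{\hat\kappa})^2$ is a positive continuous function of $\kappa/\hat\kappa\in[0,\infty]$, so these two quantities are comparable.

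**Lemma 3.2.** *We have $V=x^\gamma f(0,y_0)$ and, for every $(c,\pi)\in\mathcal A$,*

$$
V-J(c,\pi)=\mathbb E^\pi\int_0^TA^{c,\pi}\big[\Lambda_1(t,Y,\pi)+\Lambda_2(t,Y,\kappa)\big]dt.\tag{3.4}
$$

*If $J(c,\pi)\to V$ along a sequence of strategies, then $\sup_t|\log(A^{c,\pi}/A)|\to0$ in $\mathbb P^\pi$-probability.*

*Proof.* The process $X^\gamma$ is the product of $A^{c,\pi}$ and the density process of $\mathbb P^\pi$. Therefore
$$J=\mathbb E^\pi\Big[\int_0^TA^{c,\pi}\kappa^\gamma dt+A^{c,\pi}(T)\Big].$$
Let $U(t)$ be the left side of (3.2). By (3.1), $U+(1-\gamma)\int U\hat\kappa\,dt$ is a uniformly integrable $\mathbb P^\pi$-martingale. Multiply $U$ by the decreasing process $x^\gamma\exp(-\gamma\int(Q-q+\kappa)dt)$ and integrate by parts. The product is of class (D), so localization and monotone convergence give

$$
x^\gamma f(0,y_0)=\mathbb E^\pi\Big[A^{c,\pi}(T)+\int_0^TA^{c,\pi}f\,\big(\gamma(Q-q)+\gamma\kappa+(1-\gamma)\hat\kappa\big)dt\Big].
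$$

Subtract $J$ and use $f\hat\kappa^{1-\gamma}=1$. The difference is the right side of (3.4), which is nonnegative and vanishes for $(\hat\pi,\hat\kappa)$.

Let $\Xi(t)=\int_0^t(\Lambda_1+\Lambda_2)ds$. Then $|\log(A^{c,\pi}/A)|\le C(\Xi+\sqrt\Xi)$. Since $A\ge x^\gamma e^{-\gamma T}$, the weight $A^{c,\pi}$ is bounded below as long as $\Xi\le1$. Thus $\mathbb E^\pi[1\wedge\Xi(T)]\le C(V-J)$, which proves the last assertion. $\square$

Starting the same computation from $(t,y)$, with $\pi=\hat\pi(Y)$, gives

$$
f(t,y)=\max_\kappa\mathbb E_{t,y}\Big[\int_t^Te^{\gamma\int_t^s(Q(Y)-\kappa)}\kappa^\gamma ds+e^{\gamma\int_t^T(Q(Y)-\kappa)}\Big].\tag{3.5}
$$

The maximum is over $[0,1]$-valued processes adapted to $Z$. It follows that $\log f$, $\hat\kappa$ and $\sqrt{\hat\kappa}$ are Lipschitz in $y$, uniformly in $t$.

We now define the price of information. For $a\neq y$, let

$$
\begin{gathered}
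D(t,y,a)=\Lambda_1(t,y,\hat\pi(a))+\Lambda_2(t,y,\hat\kappa(t,a)),\\
K(y,a)=\mathrm{KL}(\mathcal N_{\sigma^2(y)}\|\mathcal N_{\sigma^2(a)})=\frac12\Big(\frac{\sigma^2(y)}{\sigma^2(a)}-1-\log\frac{\sigma^2(y)}{\sigma^2(a)}\Big),\qquad \Psi=\frac DK .
\end{gathered}\tag{3.6}
$$

As $a\to y$, we have $K\sim\frac12I(y)(y-a)^2$, where $I=\frac12((\sigma^2)'/\sigma^2)^2$ is bounded. Since $q_{py}$ is bounded and $\hat\pi(a)$ maximizes $q(\cdot,a)$,

$$
Q(y)-q(\hat\pi(a),y)\le C|\hat\pi(y)-\hat\pi(a)|\,|y-a|.\tag{3.7}
$$

Consequently,

$$
D(t,y,a)\le Cf(t,y)(1+y)\big(1\wedge(y-a)^2\big)\le Cf(t,y)(1+y)^3\,d_H^2(\mathcal N_{\sigma^2(y)},\mathcal N_{\sigma^2(a)}).\tag{3.8}
$$

Call $y$ *regular* unless $\pi^*(y)\in\{0,1\}$ and $(\pi^*)'(y)\ne0$. All but countably many points are regular. At a regular point, the difference quotients of $\hat\pi$ converge to $\hat\pi'(y)$ as both arguments tend to $y$. There $\Psi$ extends continuously to the diagonal by

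$$
\Psi(t,y,y)=\frac{\gamma(1-\gamma)f(t,y)}{I(y)}\Big(\sigma^2(y)\hat\pi'(y)^2+\frac{\hat\kappa_y(t,y)^2}{\hat\kappa(t,y)}\Big).\tag{3.9}
$$

This is Taylor's formula if $0<\pi^*(y)<1$. Otherwise $\hat\pi'(y)=0$, and (3.7) shows that the investment term vanishes in the limit.

The next lemma deals with the movement of the price within a step.

**Lemma 3.3.** *(i) For every $(c,\pi)\in\mathcal A_h$ there are predictors $b_1,b_2$ such that, for all $t$,*
$$\mathbb E^\pi\big[(\pi(t)-b_1(t))^2+(\kappa(t)\wedge2-b_2(t))^2\big]\le Ch.$$

*(ii) Let $\hat y_k>0$ be $\mathcal F_{t_k}$-measurable. Consider the plug-in strategy which invests $(1-h)\hat\pi(\hat y_k)X(t_k)$ in the stock at $t_k$, holds these shares, and consumes at rate $\hat\kappa(t,\hat y_k)X(t_k)$ during the $k$th step. It belongs to $\mathcal A$, and to $\mathcal A_h$ if $\hat y$ is a predictor. With $\tilde A(t)=A^{c,\pi}(t_k)e^{Ch\Gamma}$ on the $k$th step,*

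$$
V-J(c,\pi)\le\mathbb E^\pi\int_0^T\tilde A\,D(t,Y,\hat y)\,dt+Ch.\tag{3.10}
$$

*Proof.* Fix $t$ in the $k$th step and put $\rho=\log(S(t)/S(t_k))$. Let $\pi^0,\kappa^0$ be the values that $\pi(t),\kappa(t)$ would take if $\rho$ were zero. Then

$$
\pi(t)=\frac{\pi^0e^\rho}{\pi^0e^\rho+1-\pi^0},\qquad\kappa(t)=\frac{\kappa^0}{\pi^0e^\rho+1-\pi^0}.
$$

Under $\mathbb P^\pi$ and given $\mathcal H_{t_k}$, the variable $\rho$ is a centered Gaussian of variance at most $Ch\Gamma$, plus a term bounded by $Ch\Gamma$. For a strategy in $\mathcal A_h$ the bank holding is a predictor, and hence so are $\pi^0$ and $\kappa^0$. This gives (i) with $b_1=\pi^0$ and $b_2=\kappa^0\wedge2$.

In (ii), the bank holding stays nonnegative because $\hat\kappa\le1$. Moreover, $\pi^0=\hat\pi(\hat y_k)+O(h)$ and $\kappa^0=\hat\kappa(t,\hat y_k)(1+O(h))$. Expand to second order in $\rho$. The conditional means of $\pi,\pi^2,\kappa,\kappa^\gamma$ then differ from their values at $(\hat\pi(\hat y_k),\hat\kappa(t,\hat y_k))$ by at most $Ch\Gamma^2e^{Ch\Gamma}$. The sum $\Lambda_1+\Lambda_2$ is affine in these four variables, with $\mathcal H_0$-measurable coefficients bounded by $Cf\Gamma$. Since $A^{c,\pi}\le\tilde A$, (3.10) follows from (3.4) and (3.2). $\square$

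## 4. A lower bound for the loss

Put $e^z(t)=(t,A(t),Z(T)+z)$ and $e(t)=e^0(t)$. We write a generic value as $e=(t,e_2,e_3)$. For a nonnegative function $\psi(e,y,a)$, define

$$
\mathcal C(\psi)=\lambda\,\mathbb E\int_0^T\!\!\int\Big[\psi(e^z,Y+z,Y)+\tfrac12\psi(e^z,Y+z,Y+z)\Big]\nu_*(dz)\,dt\quad\text{under (G)},
$$

$$
\mathcal C(\psi)=\mathbb E\int_0^T\psi(e,Y,Y)\,j(I(Y))\,dt\quad\text{under (S)}.
$$

This functional is linear in $\psi$. Fix $N>0$ and let $\mathcal C_N(\psi)=\mathcal C(\psi\mathbf 1_{\{e_3<N\}})$. Let $\mathcal X$ be the closure of the set of values of $(e(t),Y(t))$ on paths with $Z(T)<N$. It is compact.

**Definition 4.1.** Let the *target* $\varphi(t,y)$ be one of $\hat\pi(y)$, $\hat\kappa(t,y)$ and $y$. Let $\mathbb B\subset\mathbb R$ be a closed set containing $\varphi(t,a)$ for all $t$ and all $a\in[y_*,y_0+N]$. A *loss function* is a continuous function $\Lambda$ on $\mathcal X\times\mathbb B$, together with a measurable function $H\ge0$, such that:

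1. $\Lambda(e,y,b)\ge C^{-1}\big(1\wedge(b-\varphi(t,y))^2\big)$;
2. for regular $y$, the lower limit of $\Lambda(e',y',b)/(b-\varphi(t',y'))^2$ as $(e',y',b)\to(e,y,\varphi(t,y))$ is at least $H(e,y)$.

Its *price* is

$$
\psi(e,y,a)=\frac{\Lambda(e,y,\varphi(t,a))}{K(y,a)}\quad(a\ne y),\qquad\psi(e,y,y)=\frac{2H(e,y)\varphi_y(t,y)^2}{I(y)}.
$$

For regular $y$ and $\varepsilon>0$, the two conditions yield an $\eta>0$ such that, for $(e',y')$ near $(e,y)$ and all $b$,

$$
\Lambda(e',y',b)\ge(H(e,y)-\varepsilon)\big(\eta^2\wedge(b-\varphi(t',y'))^2\big).\tag{4.1}
$$

The following lemma converts information into prediction error.

**Lemma 4.2.** *Fix $\varepsilon\in(0,1)$ and a compact set of levels $y$. There are $\eta>0$ and $C_\varepsilon$ with the following property. Let $\vartheta$ have law $\Pi$, and let the returns have density $p_{Y_\vartheta}$ given $\vartheta$, where the paths $Y_\vartheta$ agree before time $u$. Let $a$ be a predictor with $|a-y|\le\eta$ on $(u,u']$. Let $g(\vartheta,R)\ge0$ depend only on the returns observed by time $u'$ and satisfy $\int g\,d\Pi\le1$ for every $R$. Then there is $\xi(\vartheta,R)\ge0$, with $\mathbb P(\xi>s)\le2e^{-s}$, such that*

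$$
(1+\varepsilon)\frac{I(y)}{2h}\int_u^{u'}(a-Y_\vartheta)^2dt\ge\log g(\vartheta,R)-C_\varepsilon(1+\xi)\tag{4.2}
$$

*whenever $|Y_\vartheta-y|\le\eta$ on $(u,u']$.*

*Proof.* Set $a=Y_\vartheta$ before $u$, and use only the steps completed by $u'$. Since $a$ is a predictor, $p_a(R)=\prod_k\mathcal N_{v_k(a)}(R_k)$ is a probability density. Writing $p=p_{Y_\vartheta}$, we get $\mathbb E[g\,p_a/p]\le1$.

Let $\beta=\varepsilon/4$, $v=v_k(Y_\vartheta)$ and $v'=v_k(a)$. Define $d_k$ by $e^{\beta d_k}=\int(\mathcal N_v/\mathcal N_{v'})^\beta\mathcal N_v$. As $v'/v\to1$,
$$d_k=(1+\beta+o(1))\frac{(v-v')^2}{4v^2}.$$
Suppose that $\eta$ is small and $|Y_\vartheta-y|\le\eta$ on $(u,u']$. Then $\sum d_k$ is at most the left side of (4.2) plus a constant, which accounts for the step containing $u$. For such $\vartheta$, successive conditioning gives $\mathbb E[(p/p_a)^\beta e^{-\beta\sum d_k}\mid\vartheta]=1$.

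Let $\xi$ be the maximum of $0$, $\log(gp_a/p)$ and $\beta(\log(p/p_a)-\sum d_k)$, omitting the last term for other $\vartheta$. Markov's inequality gives the tail bound, and $\log g\le\sum d_k+(1+1/\beta)\xi$. $\square$

Under (S) we need a scaling limit. Put $\delta=h^{1/(2+\alpha)}$ and fix $m\ge2$. A *block* is a run of $\lfloor m\delta^{-2}\rfloor$ steps, so its length is $(m+o(1))/F$. Suppose that $Y=y_h$ at the start of a block. Let $p_{\zeta,s}$ be the $\mathbb P^0$-density of the returns of the block when the factor starts from $y_h+\delta s$ and is driven by $\delta\zeta(\cdot/\delta^\alpha)$. Let $\bar p_s$ be the average of $p_{\zeta,s}$ over the stable law of $\zeta$.

**Lemma 4.3.** *Assume (S).*

*(i) Given the past, the $\mathbb P^\pi$-law of the rescaled increments of $Z$ and the returns on a block is within $o(1)$, in total variation, of the law under which $\zeta$ is stable and the returns have density $p_{\zeta,0}$. This holds uniformly in the strategy and in bounded values of $Z$ at the start of the block.*

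*(ii) Under the latter law, if $y_h\to y$ and $s_h\to s$, then $\log(p_{\zeta,0}/\bar p_{s_h})$ converges in distribution to a variable $\iota_s$ with*
$$\mathbb E\iota_0=\mathcal I(m,I(y)),\qquad\mathbb E\iota_s\le\mathcal I(m,I(y))+\tfrac12I(y)ms^2.$$

*Proof.* By (S), $\int(\sqrt{k(z)}-\sqrt{k_0})^2z^{-1-\alpha}dz<\infty$. The squared Hellinger distance between the two Poisson jump measures on a block is therefore $O(m/F)$. Together with (3.3), this gives (i).

For fixed paths $\zeta,\zeta'$, Taylor's formula and the central limit theorem give

$$
\log\frac{p_{\zeta',s_h}}{p_{\zeta,0}}\ \Longrightarrow\ \sqrt{I(y)}\int_0^m(\zeta'+s-\zeta)\,d\tilde W-\frac{I(y)}2\int_0^m(\zeta'+s-\zeta)^2dt,
$$

jointly for finitely many $\zeta'$. Now let $\zeta,\zeta'$ be independent and stable. The likelihood ratios and their limit have mean one, so they are uniformly integrable. Their average over $\zeta'$ can thus be approximated in $L^1$, uniformly in $h$, by an average over finitely many independent samples. This proves the convergence.

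The mean of $\iota_s$ is $\mathcal I(m,I(y))$ plus the relative entropy between the law of $O$ and its translate by $\sqrt{I(y)}\,st$. By convexity and the Cameron–Martin formula, that entropy is at most $\frac12I(y)ms^2$. $\square$

We can now prove the main result of this section.

**Proposition 4.4.** *Let $\Lambda$ be a loss function with price $\psi$. For each $h$, take a strategy in $\mathcal A$, a predictor $b$, a $\mathbb B$-valued process $\tilde b$ with $\sup_t\mathbb E^\pi(\tilde b-b)^2\le Ch$, and an event $G_h$, with $\mathbb P^\pi(G_h)\to1$. Then*

$$
\liminf_{h\to0}\frac1{hF}\,\mathbb E^\pi\Big[\mathbf 1_{G_h\cap\{Z(T)<N\}}\int_0^T\Lambda(e,Y,\tilde b)\,dt\Big]\ge\mathcal C_N(\psi).\tag{4.3}
$$

*Proof under* (G). We may pass to a subsequence along which the left side converges to a finite limit. By condition 1 and Markov's inequality, we may then shrink $G_h$ so that

$$
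\int_0^T1\wedge(b-\varphi(t,Y))^2dt\le hF^2\quad\text{on }G_h\cap\{Z(T)<N\}.\tag{4.4}
$$

*Step 1: one window for each jump.* Let
$$z_h=\sqrt h\exp\big((\log(1/h))^{1/3}\big),\qquad\nu_h(dz)=F^{-1}l(z)\mathbf 1_{\{z>z_h\}}\nu(dz).$$
By (G), $\int_0^{z_h}l\,d\nu=o(F)$, so $\nu_h$ converges to $\nu_*$ in the sense described in Section 2. Uniformly in $z_h<z\le N$, we have $\log F=o(l(z))$ and $l(z)\le CF$.

Let $\bar{\mathbb P}^\pi$ be the finite measure under which $(Z,u,z)$ has law $\mathbb P\otimes du\otimes\nu_h$ and the market is generated by $\mathbb P^\pi$ conditioned on the driver $Z^+=Z+z\mathbf 1_{[u,T]}$. Define $\bar{\mathbb P}^0$ in the same way. The Mecke equation ([13], Theorem 4.1) states that, for nonnegative $\Phi$,

$$
\mathbb E^\pi\sum_{u:\,\Delta Z(u)>z_h}l(\Delta Z(u))\,\Phi(u,\Delta Z(u),\omega)=\lambda F\,\bar{\mathbb E}^\pi\Phi.\tag{4.5}
$$

The variable $F^{-1}\sum_u l(\Delta Z(u))$ is bounded in $L^2$. Hence events of vanishing $\mathbb P^\pi$-probability have vanishing $\bar{\mathbb P}^\pi$-measure. By (3.3), so do events of vanishing $\bar{\mathbb P}^0$-measure.

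From now on, $Y$ is the factor without the added jump, and $Y^+(t)=Y(t)+ze^{-\lambda(t-u)}$, for $t\ge u$, is the actual factor. We work on $G_h\cap\{Z^+(T)<N\}$, and limits are taken in $\bar{\mathbb P}^\pi$-measure. In particular,

$$
\int_0^T(\tilde b-b)^2dt=o(hl(z)).\tag{4.6}
$$

Attach to the jump the window $(u,u+\tau]$, where $\tau=F^{-2}$. Outside a set of measure $O(\tau F)$, the window lies in $[0,T]$ and contains no further jump larger than $z_h$. The windows with this property are disjoint.

Put $y^-=Y(u)$. Put $(e^+,y^+)=(e^z(u),y^-+z)$ if $\nu$ is finite, and $(e^+,y^+)=(e(u),y^-)$ otherwise. The point $y^+$ is regular almost everywhere. Uniformly on the window, $Y(t)=y^-+o(1)$, and the first two arguments of $\Lambda$ equal $(e^+,y^+)+o(1)$. By (4.5) and Fatou's lemma, it suffices to prove that

$$
\frac1{hl(z)}\int_u^{u+\tau}\Lambda\,dt\ge\psi(e^+,y^+,y^-)+\tfrac12\psi(e^+,y^+,y^+)-o(1).\tag{4.7}
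$$

*Step 2: detection.* Fix $\varepsilon,\eta\in(0,1)$ and put
$$d=\frac{(1-\varepsilon)hl(z)}{K(y^-+z,y^-)}.$$
This is comparable with $hl(z)/z^2$, so $d=o(\tau)$. We show that the predictor does not react to the jump during $(u,u+d]$.

Given $Z$ and $z$, let $E_t$ be the event that

$$
|b(t)-\varphi(t,Y(t))|>\eta z\quad\text{and}\quad\int_0^t1\wedge(b-\varphi(s,Y))^2ds\le hF^3.
$$

It depends only on the returns observed before $t$, and it does not involve $u$. For every sequence of returns,

$$
\int_0^T\mathbf 1_{E_t}dt\le C_\eta hF^3/z^2.\tag{4.8}
$$

For $u<t\le u+d$, consider the log-likelihood ratio of these returns for $Y^+$ against $Y$. Under $\mathbb P^0(\cdot\mid Z^+)$ it is a sum of at most $d/h+1$ independent terms. Its mean is at most $(1-\varepsilon+o(1))l(z)$ and its variance is at most $Cl(z)$. Chebyshev's inequality and a change of measure give, uniformly in $t$,

$$
\mathbb P^0(E_t\mid Z^+)\le o(1)+e^{(1-\varepsilon/2)l(z)}\,\mathbb P^0(E_t\mid Z).
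$$

Average over $t\in(u,u+d]$ and integrate over $u$. For fixed $z$, the length $d$ varies with $u$ by a bounded factor. By (4.8), the last term therefore contributes at most $C_\eta F^3e^{-\varepsilon l(z)/2}$, which tends to zero.

The second condition in $E_t$ holds automatically for $t\le u+d$. This follows from (4.4), applied to the actual factor $Y^+$, and from $z^2d\le ChF$. Using also (4.6), we conclude that
$$|\tilde b(t)-\varphi(t,Y(t))|\le2\eta z$$
on all but a fraction $o(1)$ of $(u,u+d]$.

Now let $\eta\downarrow0$. If $\nu$ is finite, use the continuity of $\Lambda$. If $\nu$ is infinite, then $z\to0$. In that case use condition 2, together with $\varphi(t,Y^+)-\varphi(t,Y)=z(\varphi_y+o(1))$ and $K\sim\frac12Iz^2$. In both cases,

$$
\frac1{hl(z)}\int_u^{u+d}\Lambda\,dt\ge(1-\varepsilon)\psi(e^+,y^+,y^-)-o(1).\tag{4.9}
$$

*Step 3: learning.* Cover $(z_h,N]$ by adjacent intervals whose endpoints have ratio $1+1/F$. Fix $Z$, $u$ and one such interval $\mathcal J$. For $t$ in the window, let $\hat z(t)$ be the smallest point of the closed interval $\mathcal J$ at which $\varphi(t,Y(t)+\hat ze^{-\lambda(t-u)})$ is closest to $b(t)$.

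Apply Lemma 4.2 with $\vartheta=z$ uniform on $\mathcal J$, with $a=Y+\hat ze^{-\lambda(t-u)}$, and with

$$
g=|\mathcal J|\sqrt{\frac{\varepsilon\tau}{4h}}\exp\Big(-\frac\varepsilon h\int_u^{u+\tau}(z-\hat z)^2dt\Big).
$$

A Gaussian integral in $z$ shows that $\int g\,d\Pi\le1$. The logarithm of the prefactor is $\frac12l(z)-O(\log F)$.

The event $\{\xi>3\log F\}$ has probability at most $2F^{-3}$ on each interval. Since $\nu_h(dz)\le C\,dz/z$ on $(z_h,N]$ and $\int_{z_h}^Ndz/z\le CF$, its total $\bar{\mathbb P}^0$-measure tends to zero. Therefore

$$
\Big((1+\varepsilon)\frac{I(y^+)}2+\varepsilon\Big)\frac1h\int_u^{u+\tau}(z-\hat z)^2dt\ge\Big(\frac12-o(1)\Big)l(z).
$$

The part of the integral over $(u,u+d]$ is at most $d|\mathcal J|^2=o(hl(z))$ and may be omitted.

Suppose that $\varphi_y(u,y^+)\neq0$. Then $\varphi(t,\cdot)$ is monotone near $y^+$, so
$$|b-\varphi(t,Y^+)|\ge(|\varphi_y|-o(1))\,|z-\hat z|.$$
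The right side tends to zero uniformly, so the truncation in (4.1) does not affect it. By (4.1) and (4.6),

$$
\frac1{hl(z)}\int_{u+d}^{u+\tau}\Lambda\,dt\ge\frac{H\varphi_y^2}{(1+\varepsilon)I(y^+)+2\varepsilon}-o(1).
$$

This also holds trivially if $\varphi_y=0$. Adding (4.9) and letting $\varepsilon\downarrow0$ proves (4.7). $\square$

*Proof under* (S). Fix $m$ and $\varepsilon$, and divide $[0,T]$ into blocks. For $u\in(0,T)$, consider the block containing $u$, and let $y_h$ be the value of $Y$ at its start. Let $a(t)$ be the smallest point of $[y_h-\delta^{\alpha/2},y_h+\delta^{\alpha/2}]$ at which $\varphi(t,\cdot)$ is closest to $b(t)$.

With probability tending to one, $Y$ stays in this interval during the block. The integral of $(\tilde b-b)^2$ over the block is $o(h)$ in probability. If $Y(u)$ is regular and $Z(T)<N$, the monotonicity argument of Step 3 gives

$$
\frac1h\int_{\rm block}\Lambda\,dt\ge\big(\psi(e(u),Y(u),Y(u))-o(1)\big)\Theta_h-o(1),\qquad\Theta_h=\frac{I(y_h)}{2h}\int_{\rm block}(a-Y)^2dt.
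$$

Apply Lemma 4.2 with $g=p_{\zeta,0}/\bar p_0$, and use Lemma 4.3 and $\mathbb E\xi\le2$. For every $n'$, the conditional mean of $((1+\varepsilon)\Theta_h)\wedge n'$ given the past has lower limit at least $\mathbb E[\iota_0^+\wedge n']-3C_\varepsilon$.

The pair $(e(u),Y(u))$ is a limit in probability of variables that depend only on the past and on the increments of $Z$ after the block. Those increments are independent of everything up to the end of the block. We may therefore multiply the preceding bound by any bounded nonnegative function of $(e(u),Y(u))$ and take expectations. Removing the truncations gives

$$
\liminf_{h\to0}\mathbb E^\pi\Big[\frac{\mathbf 1_{G_h\cap\{Z(T)<N\}}}h\int_{\rm block}\Lambda\,dt\Big]\ge\mathbb E\Big[\mathbf 1_{\{Z(T)<N\}}\,\psi\,\frac{(\mathcal I(m,I(Y(u)))-3C_\varepsilon)^+}{1+\varepsilon}\Big].
$$

Integrate over $u$ by Fatou's lemma, recalling that a block has length $(m+o(1))/F$. The constant $C_\varepsilon$ does not depend on $m$. Letting $m\to\infty$, using (2.4), and then letting $\varepsilon\downarrow0$ proves (4.3). $\square$

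## 5. Construction of the filter

We use the following prior on jump paths, for a time interval of length $\tau$ and a mesh $\epsilon$. The number of jumps is $n'\ge0$ with probability $2^{-n'-1}$. Independently for each jump, the size is $i\epsilon$, $i\ge1$, with probability proportional to $1/(i\log^2(1+i))$. Given $i$, the jump time is uniform on $i^2$ equally spaced points.

Given $Z$, discard the jumps of size at most $\epsilon$. Round each of the other $N_\epsilon$ jumps to the size $i\epsilon$, where $i=\lceil z/\epsilon\rceil$, and to the nearest permitted time. Each rounding changes the path by at most $C\epsilon\sqrt\tau$ in $L^2$. The rounded path $\tilde Z$ therefore satisfies

$$
\begin{gathered}
\|Z-\tilde Z\|_2\le C\epsilon\sqrt\tau\Big(N_\epsilon+\sum_{z\le\epsilon}\frac z\epsilon\Big),\\
-\log(\text{prior mass of }\tilde Z)\le C(1+N_\epsilon)+\sum_{z>\epsilon}\big(3\log i+2\log\log(1+i)\big).
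\end{gathered}\tag{5.1}
$$

The sums run over the jumps in the interval. The map from the driver to the factor in (2.1) is $2$-Lipschitz in $L^2$. In computing $p_{\tilde Y}$ for an approximating path $\tilde Y$, we replace $\tilde Y$ by $\tilde Y\vee(y_*/2)$.

If $\tilde Y$ is determined by $Z$, then on any run of steps starting at a time $s$,

$$
\mathbb E^\pi\big[\log^2(p_Y/p_{\tilde Y})\mid\mathcal H_s\big]^{1/2}\le C\Gamma^2\big(1+h^{-1}\|Y-\tilde Y\|_2^2\big).\tag{5.2}
$$

To see this, put $v=v_k(Y)$ and $v'=v_k(\tilde Y)$. The $k$th term of the logarithm is
$$\mathrm{KL}(\mathcal N_v\|\mathcal N_{v'})+\tfrac12(R_k^2-v)(1/v'-1/v).$$
Its first part is at most $C(v-v')^2$, and $|1/v'-1/v|\le C|v-v'|$. The variables $R_k^2-v$ are within $C\sqrt h\,\Gamma^2$, in conditional $L^2$, of independent centered variables with variance at most $C\Gamma^2$. Since $\sum(v-v')^2\le Ch^{-1}\|Y-\tilde Y\|_2^2$, the Cauchy–Schwarz inequality gives (5.2).

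Let $\psi_M(e,y,a)=\exp(\theta e_3)$. Then $\mathcal C(\psi_M)<\infty$.

**Lemma 5.1.** *There are priors $\Pi_h$ on factor paths whose mixtures $\bar p=\int p_{\tilde Y}\,\Pi_h(d\tilde Y)$ satisfy, uniformly over $\mathcal A$,*

$$
\mathbb E^\pi\big[M\log(p_Y/\bar p)\big]\le F\big(\mathcal C(\psi_M)+o(1)\big).\tag{5.3}
$$

*Under (G), the prior depends only on $h,T,\lambda$ and $y_0$.*

*Proof under* (G). Drive (2.1) by the jump prior on $[0,T]$ with mesh $\epsilon=\sqrt h/\log(1/h)$. The variable $N_\epsilon$ is Poisson with mean at most $C\sqrt F$. Indeed, (G) bounds the $\nu$-mass of $(\epsilon,\sqrt he^{\sqrt F}]$ by $C\sqrt F$, and $l\ge2\sqrt F$ beyond this interval.

By (5.1), $h^{-1}\|Y-\tilde Y\|_2^2$ has moments of all orders bounded uniformly in $h$. Also by (5.1),

$$
-\log\Pi_h(\{\tilde Y\})\le\frac32\sum_ul(\Delta Z(u))+C(1+N_\epsilon)(\Gamma+\log F).
$$

Now use $\bar p\ge\Pi_h(\{\tilde Y\})p_{\tilde Y}$, (5.2) and the Mecke equation. The left side of (5.3) is at most

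$$
\frac32\lambda T\,\mathbb E[M]\int e^{\theta z}l(z)\,\nu(dz)+O(\sqrt F\log F)=F\big(\mathcal C(\psi_M)+o(1)\big).\qquad\square
$$

*Proof under* (S). Fix $m$ and let $\tau$ be the block length. We define the prior block by block. The first starting level is $y_0$. Each later one is $e^{-\lambda\tau}$ times the preceding starting level, plus $i\delta/m$, where $i\in\mathbb Z$ has probability proportional to $(1+|i|)^{-2}$. Within a block, the driver is $\delta\zeta(\cdot/\delta^\alpha)$ with probability $\frac12$. Otherwise it is drawn from the jump prior with mesh $\delta$. All choices are independent.

Given $Z$, choose the integers $i$ so that each starting level exceeds the true one by $\delta s$ with $0\le s\le1/m$. Then $|i|\le2+m\Delta Z/\delta$, where $\Delta Z$ is the increment over the preceding block. Restricting the mixture to these integers gives

$$
\log\frac{p_Y}{\bar p}\le\sum_{\rm blocks}\big(C+2\log(1+|i|)+\iota\wedge\iota^*\big).
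$$

Here $\iota=\log(p_Y/\bar p_s)$ on the block. The variable $\iota^*$ is $\log(p_Y/p_{\tilde Y})$ on the block minus the logarithm of the prior mass of the rounded driver.

Take expectations under $M\,d\mathbb P^\pi/\mathbb E M$. This replaces $k(z)$ by $k(z)e^{\theta z}$, which preserves (S), the value $k_0$ and Lemma 4.3. Splitting the jumps at $\delta$ shows that $(\Delta Z/\delta)^{\alpha/2}$ has mean at most $Cm$. Hence $\log(1+|i|)$ has mean at most $C\log m$.

On a block, $N_\delta$, $\sum_{z\le\delta}z/\delta$ and $\sum_{z>\delta}\log(z/\delta)$ have moments of all orders bounded uniformly in $h$. By (5.1) and (5.2), the second moment of $\iota^*$ given the past is bounded by a polynomial in the value of $Z$ at the start of the block, with coefficients depending on $m$.

Use $\iota\wedge\iota^*\le\iota\wedge n'+(\iota^*-n')^+$ and Lemma 4.3, and then let $n'\to\infty$. Uniformly for bounded $Z$ at the start of the block, and with $y$ the value of $Y$ there, the conditional mean of $\iota\wedge\iota^*$ is at most
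$$\mathcal I(m,I(y))+C+o(1)\le m\,j(I(y))+C+o(1).$$
The polynomial bound controls large values of $Z$ and the last, incomplete block.

Summing over the blocks gives (5.3) with the additional term $CF(\log m)/m$. All bounds are uniform over $\mathcal A$. It remains to let $m=m_h$ tend to infinity sufficiently slowly. $\square$

We now define the filter. Let $\bar p^{(k)}$ be the conditional density of $R_k$ given $R_0,\dots,R_{k-1}$ under $\bar p$. Put

$$
\hat v_k=\text{the smallest minimizer of }v\mapsto d_H(\bar p^{(k)},\mathcal N_v),\qquad\hat y_k=(\sigma^2)^{-1}\big(\hat v_k\vee\sigma^2(y_*/2)\big).\tag{5.4}
$$

The minimum is attained in $(0,\infty)$, because the distance tends to its supremum $\sqrt2$ at both ends. The next lemma shows that passing from the mixture to this point estimate loses almost nothing when the mixture is nearly normal.

**Lemma 5.2.** *Let $\mathcal J\subset(0,\infty)$ be compact and $\eta\in(0,1)$. There are $\varepsilon_0>0$ and $C_1\ge1$ with the following property. Suppose that $\hat v$ minimizes $d_H(\bar p,\mathcal N_\cdot)$ over $(0,\infty)$, that $\hat v\in\mathcal J$, and that $d_H(\bar p,\mathcal N_{\hat v})\le\varepsilon_0$. Then, for every density $p$ and every $v\in\mathcal J$,*

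$$
(1-\eta)\,\mathrm{KL}(\mathcal N_v\|\mathcal N_{\hat v})\le\mathrm{KL}(p\|\bar p)+C_1d_H^2(p,\mathcal N_v).
$$

*Proof.* Suppose that this fails for $(p_i,\bar p_i,v_i,\hat v_i)$ with $\varepsilon_0=1/i$ and $C_1=i$. We may assume that $v_i\to v$ and $\hat v_i\to\hat v$. Then $p_i\to\mathcal N_v$ and $\bar p_i\to\mathcal N_{\hat v}$ in Hellinger distance. If $v\ne\hat v$, this contradicts the lower semicontinuity of relative entropy.

Let $v=\hat v$ and $d_i=\hat v_i-v_i\neq0$. Let $\ell$ be the score $\partial_v\log\mathcal N_v$ and $I_v=\int\ell^2\mathcal N_v$. Failure of the inequality implies

$$
d_H(p_i,\mathcal N_{v_i})=o(|d_i|),\qquad\limsup d_i^{-2}\,\mathrm{KL}(p_i\|\bar p_i)\le(1-\eta)I_v/2.\tag{5.5}
$$

So $g_i=(\sqrt{\bar p_i}-\sqrt{p_i})/d_i$ is bounded in $L^2$, and we may assume that it has a weak limit $g$. By minimality, $\sqrt{\bar p_i}-\sqrt{\mathcal N_{\hat v_i}}$ has norm $O(|d_i|)$ and is orthogonal to the derivative of $v\mapsto\sqrt{\mathcal N_v}$ at $\hat v_i$. This map is continuously differentiable in $L^2$, and hence $\langle g,\ell\sqrt{\mathcal N_v}\rangle=I_v/2$.

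For bounded $\chi$, the variational formula for relative entropy gives
$$\mathrm{KL}(p_i\|\bar p_i)\ge-d_i\int\chi p_i-\log\int e^{-d_i\chi}\bar p_i.$$
Expanding the right side, we obtain

$$
\liminf d_i^{-2}\,\mathrm{KL}(p_i\|\bar p_i)\ge2\langle g,\chi\sqrt{\mathcal N_v}\rangle-\frac12\int\chi^2\mathcal N_v.
$$

As $\chi\to\ell$ in $L^2(\mathcal N_v)$, the right side tends to $I_v/2$. This contradicts (5.5). $\square$

## 6. Optimality of the strategy

We are now ready for the main theorem. Recall $F$ from (2.3), $j_\alpha$ from (2.4), and $\Psi$ from (3.6) and (3.9).

**Theorem 6.1.** *Let $0<\gamma<1$. Assume (A1), (A2), and either (G) or (S). Then the limit*

$$
\mathcal C^*=\lim_{h\to0}\frac{V-V_h}{hF}
$$

*exists and is finite. It has the following values.*

*(a) If (G) holds and $\nu$ is finite, then $F\sim\nu(0,\infty)\log(1/h)$ and*

$$
\mathcal C^*=\lambda\,\mathbb E\int_0^TA(t)\int\Big[\Psi(t,Y(t)+z,Y(t))+\tfrac12\Psi(t,Y(t)+z,Y(t)+z)\Big]\frac{\nu(dz)}{\nu(0,\infty)}\,dt.
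$$

*(b) If (G) holds and $\nu$ is infinite, then*

$$
\mathcal C^*=\frac{3\lambda}2\,\mathbb E\int_0^TA(t)\,\Psi(t,Y(t),Y(t))\,dt.
$$

*(c) If (S) holds, then $hF=h^{2/(2+\alpha)}$ and*

$$
\mathcal C^*=j_\alpha(\lambda k_0)^{2/(2+\alpha)}\,\mathbb E\int_0^TA(t)\,\Psi(t,Y(t),Y(t))\,I(Y(t))^{\alpha/(2+\alpha)}dt.
$$

*In each case, the plug-in strategy of Lemma 3.3(ii) with the filter (5.4) belongs to $\mathcal A_h$ and has expected utility $V_h-o(hF)$.*

*Proof.* In all three cases the stated constant is $\mathcal C(e_2\Psi)$.

*Upper bound.* Use the plug-in strategy. Let $P_k$ be the $\mathbb P^\pi$-law of $R_k$ given $\mathcal H_{t_k}$. For $t$ in the $k$th step, put

$$
\mathcal K(t)=\mathrm{KL}(P_k\|\bar p^{(k)}),\qquad\Delta(t)=d_H^2(P_k,\mathcal N_{\sigma^2(Y(t))}).
$$

By (3.3), $\mathrm{KL}(P_k\|\mathcal N_{v_k(Y)})\le Ch\Gamma$. Thus $\Delta(t)$ is at most a constant times the sum of $h\Gamma$ and the squared oscillation of $Y$ on the step. The bound on the total variation of $Y$ gives $\int_0^T\Delta\,dt\le Ch\Gamma^2$. The chain rule and Lemma 5.1 give

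$$
\mathbb E^\pi\Big[M\int_0^T\mathcal K\,dt\Big]\le h\,\mathbb E^\pi\big[M\log(p_Y/\bar p)\big]+Ch\le hF\big(\mathcal C(\psi_M)+o(1)\big).\tag{6.1}
$$

By the minimality in (5.4),

$$
d_H(\mathcal N_{\sigma^2(Y)},\mathcal N_{\hat v_k})\le2d_H(\mathcal N_{\sigma^2(Y)},\bar p^{(k)})\le2(\sqrt{\mathcal K}+\sqrt\Delta).\tag{6.2}
$$

Replacing $\hat v_k$ by $\sigma^2(\hat y_k)$ does not increase the left side. By (3.2) and (3.8), there is a constant $C_0$ such that, for all $a$,

$$
\tilde A\,D(t,Y,\hat y)\le C_0M(\mathcal K+\Delta),\qquad A\,D(t,Y,a)\le C_0M\,K(Y,a).\tag{6.3}
$$

In particular, $\mathcal C(e_2\Psi)\le C_0\,\mathcal C(\psi_M)<\infty$. Also $V-J=O(hF)$, by (3.10) and (6.1). Fix $\eta\in(0,\frac12)$. By Lemma 3.2, the event $G_h=\{\tilde A\le(1+\eta)A\text{ on }[0,T]\}$ has probability tending to one.

Fix $N$ and put $\mathbb I=[y_*/2,\,2(y_0+N)]$. Take $\varepsilon_0$ and $C_1$ from Lemma 5.2 for $\mathcal J=\sigma^2(\mathbb I)$. Define a predictor $b$ on the $k$th step by

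$$
b=\begin{cases}\hat y_k,&\text{if }\hat v_k\in\sigma^2(\mathbb I)\text{ and }d_H(\bar p^{(k)},\mathcal N_{\hat v_k})\le\varepsilon_0,\\0,&\text{otherwise.}\end{cases}
$$

If $b=0$ and $Z(T)<N$, then minimality and (6.2) show that $\mathcal K+\Delta\ge c_1$ for a constant $c_1>0$.

On $\mathbb B=\mathbb I\cup\{0\}$, define $\Lambda(e,y,0)=3C_0c_1$ and

$$
\Lambda(e,y,a)=4C_0(1-\eta)\exp(\theta e_3)\,K(y,a)-(1+\eta)\,e_2\,D(t,y,a),\qquad a\in\mathbb I.
$$

By (6.3), $\Lambda\ge\frac12C_0K$ on $\mathcal X\times\mathbb I$. Together with (3.9), this shows that $\Lambda$ is a loss function for the target $\varphi(t,y)=y$. Its price is
$$\psi=4C_0(1-\eta)\psi_M-(1+\eta)e_2\Psi.$$

We claim that

$$
4C_0M(\mathcal K+C_1\Delta)-\tilde A\,D(t,Y,\hat y)\ge\mathbf 1_{G_h\cap\{Z(T)<N\}}\,\Lambda(e,Y,b).
$$

By (6.3), the left side is always at least $3C_0(\mathcal K+\Delta)$. This proves the claim outside the event and when $b=0$. In the remaining case it follows from Lemma 5.2.

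Integrate the claim, and apply (3.10), (6.1) and Proposition 4.4. We obtain

$$
\limsup_{h\to0}\frac{V-J}{hF}\le4C_0\,\mathcal C(\psi_M)-4C_0(1-\eta)\,\mathcal C_N(\psi_M)+(1+\eta)\,\mathcal C_N(e_2\Psi).
$$

Neither the strategy nor $C_0$ depends on $\eta$ or $N$. As $\eta\downarrow0$ and $N\to\infty$, the right side tends to $\mathcal C(e_2\Psi)$.

*Lower bound.* Choose strategies in $\mathcal A_h$ with $J\ge V_h-h$. By the upper bound, $J\to V$. By Lemma 3.2, the events $G_h=\{A^{c,\pi}\ge(1-\eta)A\text{ on }[0,T]\}$ have probability tending to one.

The function $e_2\Lambda_1$ is a loss function on $\mathbb B=[0,1]$, with target $\hat\pi$ and $H=\frac12\gamma(1-\gamma)e_2f\sigma^2$. The function $e_2\Lambda_2$ is a loss function on $\mathbb B=[0,2]$, with target $\hat\kappa$ and $H=\frac12\gamma(1-\gamma)e_2f/\hat\kappa$. Their prices add up to $e_2\Psi$. Replacing $\kappa$ by $\kappa\wedge2$ does not increase $\Lambda_2$.

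Hence (3.4), Lemma 3.3(i) and Proposition 4.4 give

$$
\liminf_{h\to0}\frac{V-V_h}{hF}\ge(1-\eta)\,\mathcal C_N(e_2\Psi).
$$

Letting $\eta\downarrow0$ and $N\to\infty$ completes the proof. $\square$

**Remark 6.2.** The optimal wealth under full information satisfies $\mathbb E[\hat X(t)^\gamma\mid Z]=A(t)$, so (a) is (1.1) by the compensation formula. Both $V$ and $V_h$ are proportional to $x^\gamma$. The loss is therefore equivalent to giving up a fraction $(\mathcal C^*+o(1))hF/(\gamma V)$ of initial wealth.

To first order, the whole loss is due to missing information. An agent who trades at the same dates but is told $Y(t_k)$ loses only $O(h)$. This follows from (3.8) and (3.10) with $\hat y_k=Y(t_k)$.

**Example 6.3.** Consider the Barndorff-Nielsen and Shephard model, with $\sigma^2(y)=y$ and $\mu(y)=r+\mu_0+\mu_1y$, where $\mu_0,\mu_1\ge0$ are not both zero. Then $I(y)=1/(2y^2)$, and $\mathcal C^*>0$ whenever Theorem 6.1 applies. Indeed, if $\mu_0>0$ and $\mu_1<1-\gamma$, then $\hat\pi'(y)\ne0$ for large $y$. In the other cases $\hat\pi$ is a positive constant and $Q$ is affine with positive slope. The terminal term in (3.5) then gives $f_y>0$ for $t<T$.

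Assuming (A2), we obtain the following exact orders.

| Specification | Case | Order of $V-V_h$ |
|---|---|---|
| Gamma marginal law (exponential jumps) | (a) | $h\log(1/h)$ |
| Gamma subordinator | (b) | $h\log^2(1/h)$ |
| Inverse Gaussian marginal law ($\alpha=1/2$) | (c) | $h^{4/5}$ |

For the gamma subordinator $\nu(dz)=a_0z^{-1}e^{-a_1z}dz$, we have $F\sim\frac14a_0\log^2(1/h)$, and hence

$$
V-V_h\sim\frac34a_0\lambda\gamma(1-\gamma)\,h\log^2(1/h)\;\mathbb E\int_0^T\hat X^\gamma f\,Y^2\Big(Y\hat\pi'(Y)^2+\frac{\hat\kappa_y^2}{\hat\kappa}\Big)dt.
$$

The numerical example of [7] falls under (a). Its jumps are exponential with parameter $15$, while (A2) requires $w>12.375$. There $\hat\pi\equiv1$, so the portfolio needs no knowledge of the volatility. The loss is nevertheless of exact order $h\log(1/h)$, and its leading term comes entirely from consumption.

## 7. Conclusions

For power utility with exponent in $(0,1)$, and under (A1), (A2) and either (G) or (S), we have determined to first order the cost of not observing Lévy-driven volatility. We have also shown that the full-information strategy, evaluated at a suitable filter, attains this cost. The scale of the loss is set by the small jumps of the subordinator. The constant is obtained by charging the price $\Psi$ for each unit of information that the agent has to extract from the returns.

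We have not evaluated $j_\alpha$ in closed form, and we make no claim about the computational cost of the filter. Negative exponents, price jumps accompanying volatility jumps, microstructure noise and Lévy measures outside the two classes are not covered.
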